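# Position-Aware Likelihood without Plackett-Luce: How Deep a Ranking Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Position-aware ListMLE treats ranking as a sequence of predictions, one per position. Its theory assumes a rank-differentiable probability space (RDPS), in which correcting a misordered pair never makes a list less likely. We determine how much of the sequential process can be learned from this assumption alone. For $n$ objects and fixed small error, the law of the top $k$ positions takes $\tilde\Theta(n)+2^{\Theta(k)}$ lists to learn, although it has about $n^k$ free probabilities. Thus nearly linear data reach depth $\Theta(\log n)$, and the whole list costs $2^{\Theta(n)}$ rather than $n!$. A convex likelihood method learns the top $k$ positions in total variation in time $\mathrm{poly}(n)2^{O(k)}$. For every choice of position weights, we also characterize the minimax regret, up to constant factors and a polynomial change of sample size.

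## 1 INTRODUCTION

A common way to learn a ranking is to fit a probability law to observed lists. ListMLE [18] does this with the Plackett-Luce model. Lan, Zhu, Guo, Niu and Cheng [13] recast the task as a sequential process, whose $k$-th step predicts the object in position $k$ from the objects above it. Their algorithm, p-ListMLE, gives this step a weight $\alpha(k)$.

The analysis in [13] does not require the data to follow Plackett-Luce. It requires only RDPS, a condition introduced in [12], and concludes that the fitted scores are correctly ordered in the large-sample limit. It does not say whether the stepwise probabilities themselves can be learned, or how the weights affect the difficulty.

For pairwise comparisons, a transitivity constraint is statistically almost as good as a parametric model [17]. We show that a listwise counterpart holds down to logarithmic depth and fails below it. The contributions are as follows.

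(1) We give a convex likelihood algorithm that learns the top $k$ positions of any RDPS in time $\mathrm{poly}(n)2^{O(k)}$ at fixed error (Theorem 1).

(2) We bound the number of lists needed under logarithmic loss from both sides (Theorem 2). Polynomially many suffice exactly when $k=O(\log n)$. For complete lists and error $\epsilon\ge1/n$, the number is $(\Theta(1/\epsilon))^n$.

(3) We give one formula for the minimax regret under all position weights (Theorem 3).

Section 2 gives the background, and Section 3 explains why existing methods do not suffice. Section 4 presents the algorithm, Section 5 the minimax theory, and Section 6 concludes.

## 2 BACKGROUNDS

### 2.1 The Position-Aware Loss

The objects are $[n]=\{1,\dots,n\}$, where $n\ge4$, and $L=\log_2n$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A list is a permutation $\sigma\in S_n$, where $\sigma(i)$ is the object in position $i$. For a law $P$ on lists, $P_k$ is the law of the prefix $(\sigma(1),\dots,\sigma(k))$. Given $\alpha(1)\ge\dots\ge\alpha(n)\ge0$, the loss of a law $Q$ is
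$$\mathcal L_\alpha(Q;\sigma)=-\sum_{i=1}^n\alpha(i)\ln Q\big(\sigma(i)\mid\sigma(1),\dots,\sigma(i-1)\big).$$
Restricting $Q$ to Plackett-Luce gives p-ListMLE.

The *regret* of $Q$ is $E_P[\mathcal L_\alpha(Q;\sigma)-\mathcal L_\alpha(P;\sigma)]$. It is the $\alpha$-weighted sum of nonnegative step regrets. By the chain rule, the first $k$ step regrets add up to $\mathrm{KL}(P_k\|Q_k)$.

### 2.2 Rank-Differentiable Laws

**Definition 1.** *A law $P$ is rank-differentiable with center $\pi\in S_n$ if, whenever a list orders two objects oppositely to $\pi$, exchanging them does not decrease its probability. Such an exchange is called a correction.*

This is the condition of [13] for permutation labels, without its strictness clause. Mixing in a little of a Mallows law restores strictness, so by lower semicontinuity the minimax values below are unaffected. Statisticians call the property *complete consensus*. The Plackett-Luce and Mallows models have it [7], and mixtures with a common center preserve it.

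A learner sees $N\ge1$ independent lists from an unknown rank-differentiable law, whose center lies in a given nonempty set $\mathcal F\subseteq S_n$. Let $R_\alpha(N)$ be the minimax expected regret, and let
$$r_k(N)=\inf_{\hat Q}\sup_PE\,\mathrm{KL}(P_k\|\hat Q_k),\qquad N_k(\epsilon)=\min\{N\ge1:r_k(N)\le\epsilon\}.$$

### 2.3 Previous Results

Risk bounds are known for parametric list models, including Plackett-Luce and its contextual extensions [16]. We know of no earlier minimax bounds for RDPS.

The closest results concern monotone densities. Birgé [4] treated one dimension with geometric cells, and Biau and Devroye [3] treated fixed dimension. On $[n]^d$, Acharya, Daskalakis and Kamath [1] reach $\chi^2$ error $\epsilon$ with $(O(dL/\epsilon))^d/\epsilon$ samples. On the Boolean cube, exponentially many samples are necessary [15].

We use four standard facts.

- **(F1)** Put $\tau[i,j]=|\{a\le i:\tau(a)>j\}|$. If $\rho[i,j]\le\tau[i,j]$ for all $i,j$, then $\rho$ is reachable from $\tau$ by corrections toward the identity [5, Theorem 2.1.5].
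- **(F2)** Under a product measure, a nondecreasing and a nonincreasing function have nonpositive covariance (Harris's inequality).
- **(F3)** The sets $\{f>0\}$, with $f$ in an $m$-dimensional linear space, have VC dimension at most $m$. On a finite domain $G$ there are at most $(|G|+1)^m$ of them. The expected largest error of their empirical probabilities is at most $C\sqrt{m/N}$ [8].
- **(F4)** For a family of laws on a finite set, $\min_Q\sup_P\mathrm{KL}(P\|Q)$ equals the supremum, over finitely supported priors on $P$, of $\min_QE\,\mathrm{KL}(P\|Q)$ [10].

## 3 MOTIVATIONS

### 3.1 A Small Example

Let $P$ be uniform on the lists $1234$, $2134$ and $1324$. This law is rank-differentiable. At step 1, object 2 has probability $1/3$ and object 3 has probability zero. At step 2, after object 1, they are equally likely.

Plackett-Luce assigns these objects the same odds at both steps. So when $\alpha(2)>0$, the regret of p-ListMLE stays bounded away from zero, however much data it receives.

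### 3.2 The Theoretical Gap

One can record, at each step, the rank of the chosen object among those remaining. This turns $P_k$ into a monotone law on $[n]^k$, and [1] then gives roughly $(k\log n)^k$ samples. That bound is superpolynomial at $k=\log n$ and exceeds $n!$ at $k=n$.

Both factors have to be removed. Lemma 2 handles $(\log n)^k$ by using corrections that this encoding ignores. Lemma 3 handles $k^k$ by replacing histograms with a sparse expansion.

## 4 A NONPARAMETRIC LISTMLE

**Theorem 1.** *Let $1\le k\le n$ and $0<\epsilon<1$. There is an algorithm that uses $n^C(C/\epsilon)^{Ck}$ lists and time and has the following guarantee. For every rank-differentiable $P$, with unknown center, it returns with probability at least $0.9$ a function $\hat q$ on prefixes with $\|P_k-\hat q\|_1\le\epsilon$. The function can be evaluated within the same time bound.*

The proof rests on three lemmas. In Section 4.1 the center is the identity.

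### 4.1 Ranking as a Monotone Code

Let $v_1<\dots<v_k$ be the objects of a prefix, and put $v_0=0$. Define its *pattern* $\tau\in S_k$ by $\sigma(i)=v_{\tau(i)}$. Its *code* is $(g,\kappa)\in[n]^{2k}$, where
$$g_i=v_i-v_{i-1},\qquad \kappa_i=|\{j\ge i:\tau(j)\le\tau(i)\}|.$$
Here $\kappa$ is the Lehmer code of $\tau$. Prefixes correspond bijectively to positive integer vectors with $\sum_ig_i\le n$ and $\kappa_i\le k-i+1$.

**Lemma 1.** *The law of the code, extended by zero, is nonincreasing in every coordinate. The law of $\tau$ is rank-differentiable. Lowering one $v_i$, while keeping it above $v_{i-1}$, does not decrease the probability of $v$.*

*Proof.* Consider correcting a pair inside the prefix, or replacing a prefix object by a smaller unused object. Each acts on the completions of the prefix as a bijection by corrections, so neither decreases $P_k$. This proves the last two claims.

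Lowering $\kappa_i$ by one exchanges $\tau(i)$ with the largest smaller entry to its right. Lowering $g_i$ by one replaces $v_i,\dots,v_k$, in this order, by their unused predecessors. Both are composed of the moves above. □

Write $s(x)=\lfloor\log_2x\rfloor$. A *box* is a product of integer intervals $[2^s,2^{s+1})$. The next lemma says that few boxes matter.

**Lemma 2.** *For $0<\delta<1$ there is an explicit family $\mathcal S$ of boxes, independent of $P$, that contains the code with probability at least $1-\delta$ and satisfies*
$$|\mathcal S|\le\delta^{-12}\big(C(1+L/k)\big)^k.$$

*Proof.* Let $h_i=\tau[i,i]$, the height of the lattice path classically attached to a permutation [9]. Since $h_0=0$ and $|h_i-h_{i-1}|\le1$, there are at most $3^k$ sequences $h$. We show that $h$ nearly determines the scales of $\kappa$.

(1) We first prove
$$\Pr(\tau)\le(3e)^k\Big/\prod_{i=1}^k(h_i+1).\tag{1}$$
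Split $[k]$ from the left into blocks $(a,a+b]$ with $b=\lfloor h_a/2\rfloor+1$. The blocks fit because $h_a\le k-a$. Let $\rho$ be any permutation preserving each block.

For $i\le j$, we have $\rho[i,j]=0$ unless $a<i\le j<a+b$ for some block. In that case $h_i\ge h_a-(b-1)\ge b-1$, and so
$$\rho[i,j]\le a+b-j\le h_i-(j-i)\le\tau[i,j].$$
The case $i>j$ follows by passing to inverses, since $\tau[i,j]=i-j+\tau^{-1}[j,i]$ and $\tau^{-1}$ has the same heights.

By (F1), each of the $\prod b!$ permutations $\rho$ is at least as likely as $\tau$. Within a block, $h_i+1\le3b$. Together with $b!\ge(b/e)^b$, this gives (1).

(2) Next, every $\tau$ satisfies
$$\sum_i\Big(\ln\frac{\kappa_i}{h_i+1}\Big)_+\le k.\tag{2}$$
Exactly $h_i$ entries after position $i$ are at most $i$. So $\tau(i)\le i$ implies $\kappa_i\le h_i+1$. If instead $\ell=\tau(i)-i>0$, then $h_i\ge1$ and $\kappa_i\le h_i+\ell$. The $i$-th term is then at most
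$$\ln\frac{h_i+\ell}{h_i}\le\sum_{t=0}^{\ell-1}\frac1{h_i+t}\le\sum_{j=i}^{\tau(i)-1}\frac1{h_j}.$$
Each $j$ lies in exactly $h_j$ of these ranges, which proves (2).

(3) Put $z_i=s(\kappa_i)-s(h_i+1)$. By (2), $\sum_i(z_i)_+\le3k$. At most $\prod_i(h_i+1)2^{z_i}$ patterns share a given $(h,z)$. Hence (1) gives
$$\Pr(h,z)\le(3e)^k2^{6k-\|z\|_1}.$$
Summing over $h$ and $z$, we get $E\,2^{\|z\|_1/2}\le C^k$.

(4) For the gaps, put $Z_i=(s(g_i)-s(g_{i+1}))_+$ and $Z=\sum_{i<k}Z_i$. Condition on all entries of $v$ except those with odd index $i<k$. The free entries range over a product of intervals. Their law is nonincreasing by Lemma 1, while $Z_i$ is nondecreasing in $v_i$.

Under the uniform law on this product, $g_{i+1}$ is uniform on $[w]$, where $w=v_{i+1}-v_{i-1}-1$. Since $2^{Z_i}\le2w/g_{i+1}$, the uniform mean of $2^{Z_i/2}$ is at most 3. By (F2), $E\prod_{i\text{ odd}}2^{Z_i/2}\le3^k$. The even indices are treated in the same way, and Cauchy-Schwarz gives $E\,2^{Z/4}\le3^k$.

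(5) Let $T=\lceil Ck+4\log_2(2/\delta)\rceil$. By Markov's inequality, $\|z\|_1\le T$ and $Z\le T$ hold together with probability at least $1-\delta$.

There are at most $2^k\binom{k+A}{k}$ vectors in $\mathbb Z^k$ of $\ell_1$ norm at most $A$. Thus the scales of $\kappa$ have at most $C^k2^T$ possibilities. The increments of $0,s(g_1),\dots,s(g_k)$ have $\ell_1$ norm at most $\lfloor L\rfloor+2T$. By Vandermonde's identity, their number is at most
$$2^k\binom{k+\lfloor L\rfloor+2T}{k}\le2^k4^T\big(e(1+L/k)\big)^k.$$
Enumerating these possibilities defines $\mathcal S$, and multiplying the counts bounds its size. □

### 4.2 Loss Function

The next lemma adapts the spectral argument of Bshouty and Tamon [6], which Kunsch [11] used with Haar functions.

Let $G=\prod_{i=1}^d[1,2^{\lambda_i})$ be an integer grid. For $u:G\to[0,\infty)$, extended by zero, define
$$\operatorname{var}(u)=\sum_{i=1}^d\sum_{x\in G}x_i\,|u(x)-u(x+e_i)|.$$
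If $u$ is nonincreasing, summation by parts gives $\operatorname{var}(u)=d\sum_xu(x)$.

**Lemma 3.** *Let $\mathcal S$ be a family of boxes in $G$ with union $\Omega$, and let $\eta=2^{-j_0}$ for an integer $j_0\ge0$. There is an explicit space of functions, of dimension at most $|\mathcal S|(8/\eta)^d$, whose orthogonal projection $\Pi$ satisfies, for all $u\ge0$,*
$$\|\sqrt u-\Pi\sqrt u\|_2^2\le\frac{4\eta}{d}\operatorname{var}(u)+\sum_{x\notin\Omega}u(x).$$

*Proof.* On a side $I$ of a box, take the orthonormal Haar basis. Level 0 is the constant. Level $j\ge1$ has $2^{j-1}$ mean-zero functions, with disjoint supports of length $2^{1-j}|I|$.

For one such support $I'$, the squared coefficient of $\sqrt u$ along a line is at most
$$|I'|\big(\max_{I'}\sqrt u-\min_{I'}\sqrt u\big)^2\le|I'|\sum_{x,\,x+1\in I'}|u(x)-u(x+1)|.$$
Moreover $|I|\le x$ for every $x\in I$.

Now use the tensor basis on each box, and apply Parseval's identity in the other coordinates. The squared coefficients with level $j$ in direction $i$, summed over all boxes and all $i$, total at most $2^{1-j}\operatorname{var}(u)$.

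Give a basis function with levels $(j_1,\dots,j_d)$ the *excess* $\sum_i(j_i-j_0)_+$. The squared coefficients, weighted by excess, total at most
$$\sum_{a\ge1}a2^{1-j_0-a}\operatorname{var}(u)=4\eta\operatorname{var}(u).$$
Retaining the functions of excess at most $d$ on the boxes of $\mathcal S$ therefore gives the error bound. In each box there are at most $\binom{2d}{d}$ vectors of coordinate excesses, each shared by at most $(2/\eta)^d$ functions. □

Take $d=2k$, let $G$ be the smallest such grid containing $[n]^d$, and take $\mathcal S$ from Lemma 2 with $\delta=\eta$. Let $\varphi(x)\in\mathbb R^m$ list the retained basis functions. Following [14], we use the model
$$q_A(x)=(1-\eta)\,\varphi(x)^\top A\varphi(x)+\eta/|G|,\qquad A\succeq0,\quad\operatorname{tr}A=1.$$
Each $q_A$ is a law on $G$, and the loss $-\ln q_A(x)$ is convex in $A$.

The algorithm has two steps.

1. Estimate the center by sorting the objects by average position.
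2. Encode fresh prefixes relative to that center, and minimize their average loss to within $\eta$.

*Proof of Theorem 1.* Let $y_a$ be the position of object $a$, and let $P^{ab}$ be $P$ with the labels $a,b$ exchanged. If the center puts $a$ before $b$, pairing lists through this exchange gives
$$\|P-P^{ab}\|_1\le2E(y_b-y_a).$$
By Hoeffding's inequality, $\mathrm{poly}(n/\eta)$ lists estimate all mean positions within $\eta/n^2$, with probability $0.99$. Each misordered pair then has $\|P-P^{ab}\|_1\le4\eta/n^2$.

Bubble sort reaches the estimated center by exchanging each misordered pair once. Relabeling preserves distances. So $P$ is within $2\eta$ of a law $P'$ that is rank-differentiable about the estimated center.

Let $p,p'$ be the code laws of $P,P'$. Lemmas 1–3 give $\|\sqrt{p'}-\Pi\sqrt{p'}\|_2^2\le5\eta$. Normalizing $\Pi\sqrt{p'}$ gives a rank-one $A$ for which $q=q_A$ satisfies $\|p-q\|_1\le C\sqrt\eta$.

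It remains to use the robustness of likelihood on convex models, a known phenomenon [2]. Let $\hat q$ be the fitted law, let $\hat E$ be the empirical mean, and put $\psi=(q-\hat q)/(q+\hat q)$. The midpoint of $q$ and $\hat q$ is in the model, so
$$\hat E\psi\le\hat E\ln\frac{q+\hat q}{2\hat q}\le\eta.$$
Since $|\psi|\le1$, Cauchy-Schwarz gives
$$\tfrac14\|q-\hat q\|_1^2\le\tfrac12\sum_x\frac{(q-\hat q)^2}{q+\hat q}=E_q\psi\le\|p-q\|_1+\eta+|E_p\psi-\hat E\psi|.$$
The sets $\{\psi>t\}$ are positivity sets of a fixed space of dimension at most $m^2+1$. By (F3), with $Cm^2/\eta$ lists the last term is at most $\sqrt\eta$ with probability $0.99$. Hence $\|p-\hat q\|_1\le C\eta^{1/4}$.

Take $\eta$ to be a power of two of order $c\epsilon^4$, and restrict $\hat q$ to valid codes. Since $(1+L/k)^k\le e^L$, we have $m\le n^C(C/\epsilon)^{Ck}$. The loss is $|G|/\eta$-Lipschitz in $A$, so the ellipsoid method runs in the stated time. □

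### 4.3 Case Revisit

With $k=2$, the example of Section 3.1 has codes $(1,1;1,1)$, $(1,1;2,1)$ and $(1,2;1,1)$. For $\eta<1/3$ their boxes belong to $\mathcal S$, and every Haar function on these boxes is retained. The model therefore represents both steps, up to the uniform term of weight $\eta$.

## 5 MINIMAX REGRET OF THE SEQUENTIAL PROCESS

**Theorem 2.** *For $1\le k\le n$ and $0<\epsilon\le1$,*
$$N_k(\epsilon)\le\frac{2\ln|\mathcal F|}{\epsilon}+\Big(\frac L\epsilon\Big)^C\Big(\frac C{\epsilon^2}\Big(1+\frac Lk\Big)\Big)^k.$$
*For $1/n\le\epsilon\le c$, even when the center is known,*
$$N_k(\epsilon)\ge\max\Big\{c\Big(\frac c\epsilon\Big)^{k-1},\ \frac1L\Big(c\Big(1+\frac Lk\Big)\Big)^k\Big\}.$$
*In the same range, $(c/\epsilon)^n\le N_n(\epsilon)\le(C/\epsilon)^n$, and $N_k(\epsilon)\ge cn/\epsilon$ if $\mathcal F=S_n$.*

Note that
$$(1+L/k)^k\le4^ke^{L/4}\le4^kn^{0.4}.\tag{3}$$
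So for fixed small $\epsilon$ and unknown center, $N_k$ lies between $\Omega(n+2^k)$ and $O(n\log n)+2^{O(k)}$.

For general weights, let $\rho_k(M)=M^{-1/k}$ if $M\le n^k$, and $\rho_k(M)=1/M$ otherwise. Define
$$\Psi_\alpha(M)=\max_k\alpha(k)\rho_k(M)+\sum_{k>\log_2M}\alpha(k).$$

**Theorem 3.** *Let $\mathcal F=S_n$ and $N\ge n^2$. For all nonnegative nonincreasing weights,*
$$c\,\Psi_\alpha(N^C)\le R_\alpha(N)\le C\,\Psi_\alpha(N^c).$$

### 5.1 Upper Bounds

The usual conversion from Hellinger error to logarithmic loss would lose a factor $k\log n$ in accuracy, and this factor would be raised to the power $k$. The following theorem avoids that loss.

**Theorem 4.** *Let $0<\epsilon\le1$ and $\Lambda=d\log_2(2n/\epsilon)$, and let $\mathcal S$ be a family of boxes in dimension $d$. For every $M$ there is a law $Q$ on $M$-tuples such that*
$$\mathrm{KL}(p^{\otimes M}\|Q)\le CM\epsilon+\Lambda^4|\mathcal S|(C/\epsilon)^{d+1}$$
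*for every nonincreasing law $p$ on $[n]^d$ with mass at most $\epsilon/\Lambda$ outside these boxes.*

*Proof.* By (F4), we may let $p$ be random with finite support and bound the mean divergence. We construct a short description of $p$ that predicts it well.

(1) *Passing to sets.* Put $\delta=\epsilon/\Lambda$, $K=\lceil n^d/\delta\rceil$ and $V=K+n^d\le(1+\delta)K$. The random set
$$D=\{(x,t):1\le t\le\lceil Kp(x)\rceil\}$$
is closed under lowering coordinates, and $|D|\le V$. It lies in a grid $G$ of dimension $d+1$ with $J:=\lceil2\log_2|G|\rceil\le C\Lambda$.

Extend the boxes of $\mathcal S$ by every scale of $t$, and call their union $\Omega$. This uses at most $C\Lambda|\mathcal S|$ boxes, and $|D\setminus\Omega|\le2\delta K$.

Choose a power of two $\eta\in(2^{-10}\epsilon,2^{-9}\epsilon]$. For $F\subseteq G$, put $F'=\{\Pi1_F>1/2\}$. Lemma 3 gives
$$|F\triangle F'|\le\frac{16\eta}{d+1}\operatorname{var}(1_F)+4|F\setminus\Omega|.\tag{4}$$
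By (F3), the logarithm of the number of possible sets $F'$ is at most $\Lambda^2|\mathcal S|(C/\epsilon)^{d+1}$.

(2) *Describing the unlikely parts of $D$.* For $z\in G$, let $\theta(z)=\Pr(z\in D)$, and put
$$\Phi=\sum_z\theta(z)\ln(1/\theta(z)).$$
For $0\le j\le J$, set $A_j=\{\theta>2^{-j}\}$ and $F_j=D\setminus A_j$. The description is $W=(F_0',\dots,F_J')$.

On an axis-parallel line, $A_j$ and $D$ are initial segments, say of lengths $a$ and $b$. The line contributes to $\operatorname{var}(1_{F_j})$ only if $b>a$, and then it contributes $(b-a)+2a$. The event $b>a$ has probability at most $2^{-j}$, because the point at $a+1$ lies outside $A_j$. Hence
$$\frac{E\operatorname{var}(1_{F_j})}{d+1}\le E|F_j|+2^{1-j}|A_j|.$$
Summing point by point gives $\sum_jE|F_j|\le V+2\Phi$ and $\sum_j2^{-j}|A_j|\le2V$. By (4), the total error $\Delta=\sum_j|F_j\triangle F_j'|$ satisfies
$$E\Delta\le32\eta\Phi+C\epsilon K.\tag{5}$$

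(3) *The description halves $\Phi$.* Let $\theta_W$ and $\Phi_W$ be the same quantities conditional on $W$. Put $U=\bigcup_jF_j'$. Let $\vartheta=1$ on $U$ and $\vartheta=\theta/4$ elsewhere.

Apply $a\ln(1/a)\le a\ln(1/t)+t-a$ with $a=\theta_W(z)$ and $t=\vartheta(z)$. Since $\vartheta\le1$, we get
$$E\Phi_W\le E\sum_{z\in D\setminus U}\ln\frac4{\theta(z)}+E\sum_{z\notin D}\vartheta(z).$$

A point of $D\setminus U$ with $\theta\ge2^{-J}$ is counted $\nu=1+\lfloor\log_2(1/\theta)\rfloor$ times in $\Delta$, and $\ln(4/\theta)\le3\nu$. The points with $\theta<2^{-J}$ contribute at most $\sum2\sqrt\theta\le2$ in expectation. So the first term is at most $3E\Delta+2$.

The second term is at most $E\Delta+\frac14\sum\theta(1-\theta)\le E\Delta+\Phi/4$. With (5), $\eta\le2^{-9}$ and $\epsilon K\ge1$, this gives
$$E\Phi_W\le\Phi/2+C\epsilon K.$$

(4) *Iteration.* Repeat steps (2) and (3) for $J$ rounds, each time conditionally on the earlier descriptions. Let $W$ now denote all of them together. Initially $\Phi\le|G|$, so finally $E\Phi_W\le C\epsilon K$. The number $B$ of possible values of $W$ satisfies $\ln B\le\Lambda^4|\mathcal S|(C/\epsilon)^{d+1}$.

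Define $q_W(x)=V^{-1}\sum_t\theta_W(x,t)$, which has total mass at most one. The arithmetic-geometric mean inequality over $t\le\lceil Kp(x)\rceil$ gives
$$\sum_xp(x)\ln\frac{p(x)}{q_W(x)}\le\ln\frac VK+\frac1K\sum_{z\in D}\ln\frac1{\theta_W(z)}.$$
The right side has mean at most $\delta+E\Phi_W/K\le C\epsilon$. Normalizing $q_W$ only decreases the left side.

Finally, let $Q$ be the uniform mixture of the $B$ normalized product laws $q_w^{\otimes M}$. Its mean divergence is at most $\ln B+CM\epsilon$. □

*Upper bounds of Theorem 2.* Apply Theorem 4 to the codes, with $d=2k$, $M=N+1$, and $\delta=\epsilon/\Lambda$ in Lemma 2. Map invalid codes to a fixed prefix. Averaging the relabeled copies of $Q$ over $\mathcal F$ adds at most $\ln|\mathcal F|$ to the divergence.

As in [19], output the average of the predictive laws after $0,\dots,N$ observations. The chain rule and convexity give
$$r_k(N)\le C\epsilon+\frac{\ln|\mathcal F|+(L/\epsilon)^C\big(C\epsilon^{-2}(1+L/k)\big)^k}{N+1}.\tag{6}$$
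Rescaling $\epsilon$ proves the general bound.

When $k=n$, every gap equals 1, so we can take $d=n$. For $\epsilon\ge1/n$, the polynomial factors and $\ln|\mathcal F|$ are absorbed into $C^n$. □

We also need a coarse bound. Monotonicity gives $p(x)\le1/\prod_ix_i$, which is at most the reciprocal of the size of the box containing $x$. Take $\delta=1/n$ in Lemma 2. Let $q$ be an equal mixture of the uniform law on $[n]^{2k}$ and the law of a uniform point in a uniformly chosen box of $\mathcal S$. Then
$$\mathrm{KL}(p\|q)\le\ln(2|\mathcal S|)+\delta\ln(2n^{2k}).$$
The same averaging, applied to $q^{\otimes(N+1)}$, yields
$$r_k(N)\le C(k+L)+\ln|\mathcal F|/N.\tag{7}$$

### 5.2 Lower Bounds

**Lemma 4.** *If $1\le m\le n$ is an integer and $16Nm\le(m/2e)^k$, then $r_k(N)\ge c/m$. If $\mathcal F=S_n$ and $N\ge n$, then $r_1(N)\ge cn/N$.*

*Proof.* We use Assouad's argument. Suppose disjoint pairs of prefixes have fixed masses $w_j\le1/(2N)$. Independent fair coins split each mass as $1:2$ or $2:1$. All other prefix probabilities are fixed, and lists are completed uniformly.

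With probability at least $1/2$, pair $j$ is never observed, and the data then say nothing about its coin. Its expected contribution to $\|\sqrt{P_k}-\sqrt{\hat Q_k}\|_2^2$ is therefore at least $cw_j$. This squared distance is at most the divergence, so $r_k(N)\ge c\sum_jw_j$.

For the second claim, use $\lfloor(n-1)/2\rfloor$ pairs of objects, each of mass $1/(2N)$, and put the remaining mass on a spare object. Any law of the first object, completed uniformly, is rank-differentiable about some center.

For the first claim, let $\phi$ count the inversions $(i,j)$ with $i<j$ and $i\le k$. It depends only on the prefix. A correction that changes the prefix removes the inversion of the corrected pair, and does not increase the number counted with any third object. So it lowers $\phi$ by at least one.

The ranks of the chosen objects among those remaining vary freely. Hence
$$Z:=\sum_{\text{prefixes}}2^{-\phi/m}=\prod_{i=1}^k\sum_{t=0}^{n-i}2^{-t/m}\ge\prod_{i=1}^k\frac{m(n-i+1)}{2n}\ge\Big(\frac m{2e}\Big)^k.$$
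Choose $a\in\{0,\dots,m-1\}$ so that the prefixes with $\phi\equiv a\pmod m$ contribute at least $Z/m$. Pair these prefixes within each value of $\phi$. The unpaired ones contribute at most 2.

Let $\xi=1$ on one randomly chosen member of each pair, and $\xi=0$ elsewhere. Give each prefix the weight
$$2^{-\lfloor(\phi-a-\xi)/m\rfloor}.$$
Corrections never increase $\phi-\xi$, so the resulting law is rank-differentiable.

Each weight is between one and four times $2^{-\phi/m}$, and the total weight does not depend on the coins. Each pair is split $1:2$ and has mass at most $8/Z\le1/(2N)$. The total mass of the pairs is at least $(Z/m-2)/(4Z)\ge1/(8m)$. □

The next lemma uses sparse random mixtures, in the spirit of the lower bounds of [15].

**Lemma 5.** *Let $Q_\omega$ be finitely many rank-differentiable laws with a common center. Draw $\omega$ at random, and then draw a $k$-prefix $X$ from $Q_\omega$. Suppose the mutual information of $\omega$ and $X$ is at least $I\ge1$. Then there is a prior on rank-differentiable laws under which every learner has mean prefix divergence at least $I-1-\ln\lceil NI\rceil$.*

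*Proof.* Fill $m=\lceil NI\rceil$ slots with independent copies of $\omega$. Let $P$ pick a uniform slot and sample from its law. The mean entropy of $P_k$ is at most $\ln m+H(X\mid\omega)$.

Reveal to the learner the slots of the training lists, their contents, and the slot of a test list. With probability at least $1-N/m$, the test slot is new. So the mean logarithmic loss on the test prefix is at least $H(X\mid\omega)+(1-N/m)I$. Subtracting the two bounds proves the lemma. □

*Lower bounds of Theorem 2.* Lemma 4, with $m=\lfloor c/\epsilon\rfloor$, gives $c(c/\epsilon)^{k-1}$. For $k=n$ and $\epsilon\ge1/n$, this implies $(c/\epsilon)^n$. Since $r_k\ge r_1$, Lemma 4 also gives $cn/\epsilon$.

The remaining bound is trivial for $k>n/2$, so assume $k\le n/2$. Put $\ell=\lfloor L\rfloor-1$. Let $\omega$ be uniform on the integer sequences $0\le t_1\le\dots\le t_k\le\ell$, and let $Q_\omega$ be uniform on
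$$\{\sigma:\sigma(i)\le2^{t_i}+i-1\text{ for all }i\le k\}.$$
The bounds increase with $i$, so this set is closed under corrections.

The rank $b_i$ of $\sigma(i)$ among the remaining objects is uniform on $[2^{t_i}]$. Thus $t_i-\lceil\log_2b_i\rceil$ is a nonnegative integer of mean at most 1, and has entropy at most $\ln4$. It follows that $H(\omega\mid X)\le k\ln4$. Since $H(\omega)=\ln\binom{k+\ell}{k}$, the mutual information is at least
$$I=k\ln\frac{1+\ell/k}{4},$$
and $I\le L$. If $I\ge1$, Lemma 5 gives $N_k(\epsilon)\ge ce^I/L$. If $I<1$, the claimed bound is below one for a small enough constant. □

### 5.3 Arbitrary Position Weights

*Proof of Theorem 3.* (1) *Upper bound.* By (3), (6) and $N\ge n^2$,
$$r_k(N)\le C\epsilon+CN^{-1/4}+N^{-3/4}(C/\epsilon)^{Ck}.$$
Choose $\epsilon$ so that $(C/\epsilon)^{Ck}=\sqrt N$. This shows that, for some absolute $a\in(0,1]$,
$$r_k(N)\le CN^{-a/k}\quad\text{whenever }k\le a\log_2N.$$

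Put $M=N^{a/4}$. For each power of two $m\le n$, predict the steps $m\le i<2m$ with the conditional laws of an estimator for depth $k(m)=\min(n,2m-1)$. Then
$$R_\alpha(N)\le\sum_m\alpha(m)\,r_{k(m)}(N).$$
We split the sum into three groups.

- If $n^m<M$, there are at most $\sqrt N$ prefixes, and the add-one estimator has risk at most $N^{-1/2}$. There are at most $\log_2N$ such terms, totaling at most $C\alpha(1)/M$.
- If $n^m\ge M$ and $m\le2\log_2M$, the term is at most $C\alpha(m)M^{-2/m}\le C\Psi_\alpha(M)M^{-1/m}$. The factors $M^{-1/m}$ have bounded sum over these powers of two.
- If $m>2\log_2M$, then (7) bounds the term by $Cm\alpha(m)\le C\sum_{m/2<i\le m}\alpha(i)$.

Each group totals at most $C\Psi_\alpha(M)$.

(2) *Lower bound for the sum.* Take a block of $b$ consecutive objects, with $b$ even, and divide it into adjacent pairs. Let $\omega$ be a uniformly random set of these pairs. Let $Q_\omega$ exchange each pair in $\omega$ independently with probability $1/2$.

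These laws are rank-differentiable. Writing $H$ for binary entropy, the mutual information is
$$\tfrac b2\big(H(\tfrac14)-\tfrac12\ln2\big)\ge b/10.$$
For $b=2\lceil C\ln N\rceil$, Lemma 5 gives mean divergence at least $b/20$.

Use independent copies of this prior on $\lfloor n/b\rfloor$ consecutive blocks, and fix any leftover objects. The product law is rank-differentiable, and no block carries information about another. Hence
$$R_\alpha(N)\ge\frac b{20}\sum_{j\le n/b}\alpha(jb)\ge\frac1{20}\sum_{i\ge b}\alpha(i).$$

(3) *Lower bound for the maximum.* Since $R_\alpha(N)\ge\alpha(k)r_k(N)$, it suffices to prove $r_k(N)\ge c\rho_k(M)$ for $M=N^{C'}$, where $C'$ is a large constant.

If $k\ge b$, the first block gives $r_k\ge c$. If $M>n^k$, use $r_k\ge r_1\ge c/N$. Otherwise $2\le k<b$, and we take $m=\lfloor M^{1/k}\rfloor\le n$. Because $k=O(\log N)$,
$$\frac{m^{k-1}}{(2e)^k}\ge\frac{\sqrt M}{(4e)^k}\ge16N.$$
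Lemma 4 now gives $r_k\ge cM^{-1/k}$. □

### 5.4 Discussion

Theorem 3 gives a statistical guide to the choice of $\alpha$, a question raised in [13]. In the worst case, $N$ lists support $\Theta(\log N)$ steps of the sequential process, and a constant fraction of any weight placed deeper is paid as regret. For large $n$, with $N\ge n^2$ and $\alpha(1)=1$, the theorem gives the following rates.

| Weights | Minimax regret | Range |
|---|---|---|
| $\alpha(k)=1$, as in ListMLE | $\Theta(n)$ | $N\le2^{cn}$ |
| $\alpha(k)=k^{-\beta}$, fixed $\beta>1$ | $\Theta((\log N)^{1-\beta})$ | $N\le2^{cn}$ |
| $\alpha(k)\propto2^{n-k}-1$, as in [13] | $2^{-\Theta(\sqrt{\log N})}$ | $N\le n^{\log_2n}$ |

The upper bound of Theorem 2 also allows query features. Suppose the center of each query is given by an unknown member of a finite class of ranking functions, and the law of the list relative to its center is the same for all queries. Averaging over that class gives the same bound, with $\mathcal F$ denoting the class. For fixed $k$ and $\epsilon$, the unknown noise law then costs only polylogarithmically many lists in $n$.

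Theorem 4 also applies outside ranking. Taking all boxes shows that monotone laws on $[n]^d$ can be learned to divergence $\epsilon$ from $(L/\epsilon)^C(CL/\epsilon)^d$ samples. This removes the factor $d^d$ from the bound implied by [1].

## 6 CONCLUSION

Rank-differentiability alone makes the sequential ranking process learnable. At fixed accuracy, the first $c\log n$ positions need nearly linear data, and the complete list needs singly exponential data. The position weights enter the minimax regret only through $\Psi_\alpha$, to the precision of Theorem 3.

Three gaps remain. The cost of an unknown center is bounded only between $n$ and $n\log n$. For $k<n$, the dependence on accuracy lies between roughly $\epsilon^{-k}$ and $\epsilon^{-2k}$. Finally, the efficient algorithm is proved accurate in total variation, while the estimator for logarithmic loss is not known to be efficient.
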